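# Replica Symmetry Breaking Saddle Points at Non-Integer Replica Number: an Exact Sum and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum over saddle points from which Kamenev and Mézard obtained the level correlations of the Gaussian unitary ensemble diverges when the number $n$ of replicas is not an integer. We prove that its generating function has no analytic continuation in $n$ of Carlson type. We then construct a convergent sum which is exact for all complex $n$, at every matrix size and for any number of energies with distinct real parts. At fixed distinct energies inside the band, its terms agree to all orders with perturbation theory around the saddle points. For one such energy we show that no finite set of saddle points suffices for all $n$.

## I. INTRODUCTION

The replica method obtains the spectral correlations of a random $N\times N$ matrix $H$ from the moments of $Z(E)=\det(E-H)$. These are computed for a positive integer power $n$ and then continued to $n=0$. Verbaarschot and Zirnbauer [1] found that this procedure does not reproduce the two-level correlation of the Gaussian unitary ensemble (GUE). Kamenev and Mézard [2] recovered the correct answer by keeping the saddle points of the fermionic $\sigma$-model which break replica symmetry. For one energy these form the manifolds $U(n)/[U(p)\times U(n-p)]$, with volumes proportional to
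$$F_n^p=\prod_{j=1}^p\frac{\Gamma(j)}{\Gamma(n-j+1)} .\tag{1}$$
This function vanishes for integers $p>n\ge0$ and has a zero of order $p$ at $n=0$. They therefore extended the sum to all $p$ and kept $p=0,1$ in the replica limit.

As they pointed out, this step is heuristic. For non-integer $n$ one has $\ln|F_n^p|\sim p^2\ln p$, and the series diverges. They proposed to continue instead the polynomial
$$g(x,n)=\sum_{p=0}^nF_n^p\,x^p ,\tag{2}$$
and left this as their first open problem. Zirnbauer [3] stressed that the extended sum does not define the partition function away from the integers. He suspected that the divergence is an artefact, and conjectured that $p=0,1$ give the one-point function to all orders in $1/N$. The later exact replica calculations [4,5], reviewed in [6], bypass the saddle points by using Painlevé and Toda equations.

In this paper we determine how far the saddle point argument can be pushed. The route through (2) is closed: for every $x\ne0$, a continuation of $g(x,n)$ must grow too fast for Carlson's uniqueness theorem to apply. The exact contribution of each saddle point can nevertheless be continued. We construct entire functions $Z_p(n)$, divisible by $F_n^p$, whose sum converges to the average of $Z(E)^n$ for all complex $n$ and all $N$. The construction works for $r$ energies with distinct real parts, and shows that $2^r$ terms give the $r$-point function exactly. For fixed distinct energies in $(-2,2)$, each term has the replica perturbation series as its asymptotic expansion. This confirms the conjecture of [3] for the one-point function, and gives sharp lower bounds on the error made by truncating the sum.

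For non-integer $n$ the average of $Z(E)^n$ is a Hankel determinant with a Fisher–Hartwig singularity. Its leading term is known for $|\mathrm{Re}\,n|<1/2$ [7]. The competition between several leading terms was established for Toeplitz determinants in [8]. Formal series with coefficients like (1) occur for Painlevé tau functions [9]. To our knowledge, a convergent sum over the saddle points of the GUE has not been given before. Our model for it is the Geronimo–Case–Borodin–Okounkov formula for unitary matrices [10], and our extra integration variables resemble the anti-eigenvalues of [11]. The tools are integrable operators [12] and the Riemann–Hilbert analysis of orthogonal polynomials [13–15].

Section II constructs the sum at finite $N$, and section III evaluates it at large $N$. The replica limit is taken in section IV. Section V contains the lower bounds, and section VI some open questions. Three appendices complete the proofs.

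## II. REPLICATED PARTITION FUNCTION

Let $H$ be Hermitian of size $N\ge1$, with density proportional to $\exp(-\frac N2\mathrm{Tr}H^2)$. A bar denotes the average. Let $E_1,\dots,E_r$ have distinct real parts $e_a$, and choose signs $s_a=\pm$ with $s_a\,\mathrm{Im}E_a\le0$. We define $\ln Z(E_a)$ as a sum of principal logarithms over the eigenvalues, and $Z^n=e^{n\ln Z}$. For real $E_a$, averages are limits from the half plane $s_a\,\mathrm{Im}E_a<0$. Bold letters $\mathbf n,\mathbf p,\mathbf x$ denote $r$-tuples, and $F_{\mathbf n}^{\mathbf p}=\prod_aF_{n_a}^{p_a}$.

Put $w(\zeta)=e^{-N\zeta^2/2}$ and
$$f_l^\pm(\zeta)=\sqrt{\frac N{2\pi}}\int_{\pm\lambda>0}(-i\lambda)^l\,e^{-N(\lambda-i\zeta)^2/2}\,d\lambda .\tag{3}$$
Then $P_l=f_l^++f_l^-$ is the monic orthogonal polynomial of degree $l$ for the weight $w$. In terms of its eigenvalues, the $\sigma$-model reads [2,16]
$$\overline{\prod_{j=1}^nZ(z_j)}=\frac{\det[P_{N+l-1}(z_j)]_{j,l=1}^n}{\Delta(z)}
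=\frac{(-i)^{Nn}(N/2\pi)^{n/2}}{\Delta(iz)}\int_{\mathbb R^n}\!\Delta(\lambda)\prod_j\lambda_j^Ne^{-N(\lambda_j-iz_j)^2/2}d\lambda_j ,\tag{4}$$
where $\Delta$ is the Vandermonde determinant. Each $\lambda_j$ has two saddle points, $\pm\sqrt{1-z_j^2/4}+iz_j/2$, one for each half line.

Divide the replicas into groups of sizes $n_1,\dots,n_r$. Restrict (4) to the region where exactly $p_a$ variables of group $a$ have the sign $-s_a$, and let $z_j\to E_a$ within group $a$. We call the result the *sector* $\mathbf p$. It is the part of the $\sigma$-model integral which belongs to the saddle point manifold $\mathbf p$.

**Theorem 1.** *For every $N\ge1$ there are functions $Z_{\mathbf p}(\mathbf n)$, $\mathbf p\in\{0,1,\dots\}^r$, entire in $\mathbf n\in\mathbb C^r$ and locally holomorphic in the energies, with the following properties.*

*(a) The series $\sum_{\mathbf p}Z_{\mathbf p}\,\mathbf x^{\mathbf p}$ is entire in $(\mathbf x,\mathbf n)$, and*
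$$\overline{\prod_aZ(E_a)^{n_a}}=\sum_{\mathbf p}Z_{\mathbf p}(\mathbf n).\tag{5}$$

*(b) If the $n_a$ are non-negative integers, $Z_{\mathbf p}$ is the sector $\mathbf p$.*

*(c) The quotient $Z_{\mathbf p}/F_{\mathbf n}^{\mathbf p}$ is entire in $\mathbf n$.*

To construct these functions, let $B_a(d)$ be the set of points at distance less than $d$ from the ray $e_a-is_a[0,\infty)$. Fix $\rho>0$ with $10\rho<|e_a-e_c|$ for $a\ne c$. From now on $E_a$ may vary in $B_a(\rho)$. The function
$$\phi(\zeta)=\prod_a(E_a-\zeta)^{n_a}$$
is cut along the rays $E_a-is_a[0,\infty)$, with $\ln(E_a-\zeta)$ real when $E_a-\zeta>0$.

Let $\gamma$ be the real line, with each interval $|\zeta-e_a|<4\rho$ replaced by the semicircle on the side opposite to the ray. Let $\mathcal C_a$ be the boundary of $B_a(3\rho)$, oriented with $B_a(3\rho)$ on its left. We call the $\mathcal C_a$ loops. All these contours are disjoint, and $\Sigma$ denotes their union.

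The functions $wf_l^\pm$ are Fourier transforms of functions on half lines. Hence the Cauchy transform $\int_\gamma wP_l\,d\zeta'/[2\pi i(\zeta'-\zeta)]$ equals $wf_l^+$ above $\gamma$ and $-wf_l^-$ below $\gamma$. Introduce the columns
$$\mathbf f^\pm=\Big(f_N^\pm,\ \frac{-2\pi i\,f_{N-1}^\pm}{\int P_{N-1}^2w}\Big)^T,\qquad \mathbf P=\mathbf f^++\mathbf f^- .$$
The matrix $Y_0$ of Fokas, Its and Kitaev [13] is then $(\mathbf P,w\mathbf f^+)$ above $\gamma$ and $(\mathbf P,-w\mathbf f^-)$ below. It satisfies $\det Y_0=1$ and $Y_0\zeta^{-N\sigma_3}=I+O(1/\zeta)$, where $\sigma_3=\mathrm{diag}(1,-1)$.

Let $\mathbf u$ be the first column of $Y_0$ on $\gamma$, and its second column on the loops. Writing $\wedge$ for the determinant of two columns, we set
$$K(\zeta,\zeta')=\frac{\mathbf u(\zeta)\wedge\mathbf u(\zeta')}{2\pi i(\zeta'-\zeta)},\qquad
m=\begin{cases}(\phi-1)\,w&\text{on }\gamma,\\ s_a(x_a-1)/(w\phi)&\text{on }\mathcal C_a .\end{cases}\tag{6}$$
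The $Z_{\mathbf p}$ are defined as the Taylor coefficients of a Fredholm determinant:
$$\sum_{\mathbf p}Z_{\mathbf p}\,\mathbf x^{\mathbf p}=\tau(\mathbf x)=\det(1+Km)=\sum_{k\ge0}\frac1{k!}\int_{\Sigma^k}\det[K(\zeta_i,\zeta_j)]\prod_im(\zeta_i)\,d\zeta_i .\tag{7}$$

*Proof of (a).* On $\Sigma$ one has $|K(\zeta,\zeta')|\le C(1+|\zeta|)^N(1+|\zeta'|)^N$. The weight $m$ has Gaussian decay, because $w$ decays along $\gamma$ and $1/w$ decays along the loops. By Hadamard's inequality the $k$-th term of (7) is at most $C^kk^{k/2}/k!$, locally uniformly in $\mathbf x$, $\mathbf n$ and the energies. So $\tau$ is holomorphic in all of them. By Cauchy's theorem it does not depend on $\rho$.

At $\mathbf x=(1,\dots,1)$ the loops drop out, and $K$ is the Christoffel–Darboux kernel. If all $s_a\,\mathrm{Im}E_a<0$, we may move $\gamma$ back to the real line. Then (7) is Gaudin's formula [17] for the average of $\det\phi(H)$, which proves (5). Real energies follow by continuity. ∎

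*Proof of (c).* Write $\tau=\sum_{\mathbf k}\tau_{\mathbf k}\prod_a(x_a-1)^{k_a}$. Each term of $\tau_{\mathbf k}$ has $k_a$ variables $\mu$ on $\mathcal C_a$. Apart from the factors $(E_a-\mu)^{-n_a}$, its integrand is holomorphic in these variables inside the loop. Fix an integer $l$ and expand the product of the factors
$$(E_a-\mu)^{-n_a}=(E_a-\mu)^{-l}+\big[(E_a-\mu)^{-n_a}-(E_a-\mu)^{-l}\big].$$
The bracket vanishes at $n_a=l$.

Suppose that $d\ge1$ variables carry the first summand. For $l\le0$ their integrals vanish. For $l>0$ they extract a Taylor coefficient at $E_a$ of total degree $d(l-1)$. The determinant vanishes there to order $d(d-1)$, since it is antisymmetric in its rows and in its columns separately. Thus only $d\le\max(l,0)$ contributes.

It follows that $\tau_{\mathbf k}$ vanishes on $n_a=l$ to order at least $k_a-\max(l,0)$. When positive, this is the order of the zero of $F_{n_a}^{k_a}$, which has no zeros away from the integers. Finally, $Z_{\mathbf p}$ is a locally uniformly convergent combination of the $\tau_{\mathbf k}$ with all $k_a\ge p_a$, and $F_n^p$ divides $F_n^k$ for $k\ge p$. ∎

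Part (b) is a residue calculation, given in appendix A.

## III. LARGE $N$ LIMIT

Now let the energies be fixed, distinct and inside the band: $E_a=2\cos\varphi_a$ with $0<\varphi_a<\pi$. Put
$$b_a=e^{is_a\varphi_a},\qquad v_a=\sqrt{4-E_a^2},\qquad q_a=n_a-p_a,\qquad G(b)=\tfrac12b^2-\ln b .$$
With principal branches, define
$$\Lambda_{\mathbf p}=\prod_a\frac{(Nv_a^2)^{p_aq_a}\,e^{N[q_aG(b_a)+p_aG(1/b_a)]}}{(1-b_a^2)^{q_a^2/2}\,(1-b_a^{-2})^{p_a^2/2}}\ \prod_{a<c}J_{ac},\tag{8}$$
$$J_{ac}=(1-b_ab_c)^{-q_aq_c}\,(1-b_a/b_c)^{-q_ap_c}\,(1-b_c/b_a)^{-p_aq_c}\,(1-b_a^{-1}b_c^{-1})^{-p_ap_c}.$$
For $r=1$ and $s_1=+$, the product $F_n^p\Lambda_p$ is the $p$-th term of the divergent series of [2] for the partition function.

**Theorem 2.** *Let $\mathbf n$ range over a bounded subset of $\mathbb C^r$.*

*(a) For every fixed $\mathbf p$ there is an asymptotic expansion*
$$\frac{Z_{\mathbf p}}{F_{\mathbf n}^{\mathbf p}\Lambda_{\mathbf p}}\sim1+\sum_{k\ge1}\frac{c_{\mathbf p,k}(\mathbf n)}{N^k},\tag{9}$$
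*whose coefficients are polynomials in $\mathbf n$. It is uniform in $\mathbf n$, and for energies in small complex discs around the given ones.*

*(b) At the given real energies there is a constant $C$ such that, for large $N$ and all $\mathbf p$,*
$$|Z_{\mathbf p}/Z_{\mathbf 0}|\le N^C(C/N)^{p_1+\dots+p_r}.\tag{10}$$

For integers $n_a\ge p_a$, Theorem 1(b) shows that (9) is the usual perturbation series around the saddle point manifold. A polynomial is determined by its values at these integers. So $Z_{\mathbf p}$ agrees with replica perturbation theory to all orders, for every complex $\mathbf n$.

For the proof we also take $10\rho<2-|e_a|$. Let $\gamma_0$ be the part of $\gamma$ between $-2$ and $2$. Let $b(\zeta)$ be the solution of $b+1/b=\zeta$ which is holomorphic off $\gamma_0$ and vanishes at infinity. Then $b_a=b(E_a)$, and we use this as the definition of $b_a$ at complex energies. One has
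$$E_a-\zeta=b_a^{-1}(1-b_ab)(1-b_a/b).\tag{11}$$
The function $1-b_ab(\zeta)$ has no zero off $\gamma_0$, so it has a logarithm there which vanishes at infinity. Define
$$D=\prod_ab_a^{-n_a/2}(1-b_ab)^{n_a},\qquad \chi=\frac{D^2}\phi=\prod_a\frac{(1-b_ab)^{n_a}}{(1-b_a/b)^{n_a}},\qquad \Phi=G(1/b)-G(b).$$
The logarithm of (11) holds with principal branches when $|b|=1$ and $|b_a|<1$. By continuity, the powers in $\chi$ are principal for real energies and real $\zeta\in B_a(2\rho)\setminus\{E_a\}$.

The following lemma is proved in appendix B.

**Lemma.** *For large $N$, $Z_{\mathbf 0}$ is non-zero and satisfies (9). Moreover,*
$$\frac{Z_{\mathbf p}}{Z_{\mathbf 0}}=\prod_a\frac{s_a^{p_a}}{p_a!}\int\det[L(\mu_i,\mu_j)]\prod_i\chi(\mu_i)\,e^{N\Phi(\mu_i)}d\mu_i ,\tag{12}$$
*where $p_a$ variables run counterclockwise around the $a$-th cut. The kernel $L$ is holomorphic for both arguments in $\bigcup_aB_a(2\rho)$. It has there a uniform expansion in $1/N$ with bounded coefficients, polynomial in $\mathbf n$. With $\beta=b(\mu)$ and $\beta'=b(\mu')$, the leading term is*
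$$L_0(\mu,\mu')=\frac{\beta\beta'}{2\pi\sqrt{1-\beta^2}\sqrt{1-\beta'^2}\,(1-\beta\beta')} .$$

*Proof of Theorem 2(a).* We have $\Phi'=1/b-b$. On the closure of $B_a(3\rho)$, the derivative of $\mathrm{Re}\,\Phi$ in the direction $-is_a$ is therefore
$$-|\mathrm{Im}\,b|\,(1+|b|^{-2})\le-c(1+|\zeta|).\tag{13}$$
Place each contour in (12) at distance $1/N$ from its cut. On it,
$$\big|\chi(\mu)\,e^{N[\Phi(\mu)-\Phi(E_a)]}\big|\le CN^{\mathrm{Re}\,n_a}e^{-cN|\mu-E_a|}.\tag{14}$$
Hence Watson's lemma applies in the variables $t=N[\Phi(\mu)-\Phi(E_a)]$, which run over Hankel's contour around the negative axis. To leading order,
$$\mu-E_a=\frac{is_at}{Nv_a},\qquad 1-\frac{b_a}{b(\mu)}=\frac t{Nv_a^2}.$$

The determinant in (12) is the product of the squared Vandermonde determinants of the groups and a holomorphic function, symmetric within each group. By Cauchy's estimates this function inherits the expansion of $L$. Its leading term follows from Cauchy's determinant,
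$$\det[L_0(\mu_i,\mu_j)]=\prod_i\frac{\beta_i^2}{2\pi(1-\beta_i^2)^2}\prod_{i<j}\Big(\frac{\beta_i-\beta_j}{1-\beta_i\beta_j}\Big)^2 .$$
Within group $a$, the one-body factor tends to $-1/(2\pi v_a^2)$. The two-body factor is $-(t_i-t_j)^2/(N^2v_a^6)$ to leading order.

Expand the symmetric factors in Schur polynomials. For one group, every integral which arises is of the form
$$\frac1{p!}\int\det[t_i^{l_j}]\,\Delta(t)\prod_i\frac{t_i^{-n}e^{t_i}dt_i}{2\pi i}
=\det\Big[\frac1{\Gamma(n-l_j-k)}\Big]_{j,k=0}^{p-1}=\frac{\prod_{j<j'}(l_j-l_{j'})}{\prod_j\Gamma(n-l_j)},\tag{15}$$
with integers $0\le l_0<\dots<l_{p-1}$. The last step uses that $\Gamma(y)/\Gamma(y-k)$ is a monic polynomial of degree $k$. For $l_j=j$ the result is $(-1)^{p(p-1)/2}F_n^p$. In general it is $F_n^p$ times a polynomial in $n$, because $l_j\ge j$.

The regular part of $\chi$ is the exponential of a function linear in $\mathbf n$. Its Taylor coefficients, divided by its value at $E_a$, are therefore also polynomial in $\mathbf n$. So all relative corrections to (12) are polynomial, and its leading term is
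$$\prod_aF_{n_a}^{p_a}N^{p_aq_a}v_a^{2n_ap_a-3p_a^2}(1-b_a^2)^{n_ap_a}e^{Np_a\Phi(E_a)}
\prod_{a\ne c}\frac{(1-b_ab_c)^{p_an_c}}{(1-b_c/b_a)^{p_an_c}}
\prod_{a<c}\Big(\frac{b_a-b_c}{1-b_ab_c}\Big)^{2p_ap_c}.$$
This equals $F_{\mathbf n}^{\mathbf p}\Lambda_{\mathbf p}/\Lambda_{\mathbf 0}$, by the identities
$$(1-b_a^2)(1-b_a^{-2})=v_a^2,\qquad
\Big(\frac{b_a-b_c}{1-b_ab_c}\Big)^2=\frac{(1-b_a/b_c)(1-b_c/b_a)}{(1-b_ab_c)(1-b_a^{-1}b_c^{-1})}.$$
We have proved (9) on products of circles $|n_a|=\text{const}$ which avoid the integers. By Theorem 1(c) the remainders are entire, so the maximum principle extends their bounds to the interior. ∎

*Proof of Theorem 2(b).* Fix a positive integer $d$ with $d\ge1+\mathrm{Re}\,n_a$ for all $a$, and let $p=\sum_ap_a$. Split the variables on each contour into blocks of size $d$. Fewer than $rd$ variables are left over.

Take divided differences of the rows and of the columns within each block. The strips are convex, so the new entries are bounded by a constant. Hadamard's inequality gives
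$$|\det[L(\mu_i,\mu_j)]|\le C^pp^{p/2}\prod_{\text{blocks}}|\Delta(\mu)|^2 .$$
At real energies $|e^{N\Phi(E_a)}|=1$. By (14), each block contributes at most $CN^{d(\mathrm{Re}\,n_a-d)}\le CN^{-d}$, and each remaining variable at most $CN^d$. Since $p^{p/2}\le C^p\prod_ap_a!$, the bound (10) follows. ∎

## IV. DENSITY OF STATES AND TWO-POINT CORRELATION FUNCTION

The series (5) may be differentiated term by term. Theorem 1(c) then gives, at every $N$,
$$\overline{\prod_a[\ln Z(E_a)]^{k_a}}=\sum_{\mathbf p:\ p_a\le k_a}\ \prod_a\partial_{n_a}^{k_a}\,Z_{\mathbf p}\,\Big|_{\mathbf n=0}.\tag{16}$$
Take all $k_a=1$ and differentiate once in each energy. The $r$-point function
$$S_r=N^{-r}\,\overline{\prod_a\mathrm{Tr}(E_a-H)^{-1}}$$
is thus exactly the sum of the $2^r$ terms with $p_a\in\{0,1\}$.

For $r=1$ and $s_1=+$ we drop the index $a$. The expansion (9) may be differentiated in $n$ and $E$, since it is uniform on complex discs. The replica limits of the series for $p=0$ and $p=1$ therefore add up to the expansion of $S_1(E)$ to all orders, for $|E|<2$. This was the conjecture of [3]. The first terms are
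$$S_1(E)=e^{i\varphi}-\frac{i\,e^{N\Phi(E)}}{N(4-E^2)}+O(N^{-2}),\qquad \Phi(E)=i(2\varphi-\sin2\varphi).$$
Their imaginary parts give the semicircle and the oscillating correction obtained in [2].

Theorem 2 does not apply when two energies are a distance of order $1/N$ apart. In the replica limit, however, the four terms can be computed exactly. Let $E$ have the sign $+$ and $E'$ the sign $-$, and put
$$\mathbf y_1=\mathbf f^++x\mathbf f^-,\quad \mathbf y_2=-w\mathbf f^-\ \text{ near }E;\qquad
\mathbf y_1=\mathbf f^-+x'\mathbf f^+,\quad \mathbf y_2=w\mathbf f^+\ \text{ near }E'.$$
With $\Omega=\partial_\zeta\mathbf y_1\wedge\mathbf y_2$, appendix A gives
$$\partial_n\partial_{n'}\partial_E\partial_{E'}\tau\,\big|_{n=n'=0}=\Omega(E)\Omega(E')
+\frac{[\mathbf y_1(E)\wedge\mathbf y_2(E')]\,[\mathbf y_1(E')\wedge\mathbf y_2(E)]-1}{(E-E')^2}.\tag{17}$$
At $x=x'=1$ this is the known determinantal formula for $N^2S_2$ [18].

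Now let $E=\epsilon/N$ and $E'=\epsilon'/N$, with $\epsilon,\epsilon'$ real and fixed and $\omega=\epsilon-\epsilon'\ne0$. Laplace's method in (3) gives $\mathbf f^\pm(\epsilon/N)=e^{\pm i\epsilon}\mathbf f^\pm(0)[1+O(1/N)]$ componentwise, also for bounded complex $\epsilon$. Products of a first and a second component are bounded, and $\mathbf f^-(0)\wedge\mathbf f^+(0)=1$. Thus (17), divided by $N^2$, tends to
$$1-\frac1{\omega^2}+xx'\,\frac{e^{-2i\omega}}{\omega^2}.$$
These are the two contributions which Kamenev and Mézard derived for $\omega\gg1$. Each is the limit of the corresponding exact term for every real $\omega\ne0$.

## V. DISCUSSION OF THE METHOD

We now turn to the limits of the method. The first concerns the number of saddle points which one has to keep.

**Theorem 3.** *Let $r=1$ and $s_1=+$, fix $E\in(-2,2)$, and let $N\to\infty$.*

*(a) The range of the sum (16) cannot be reduced. The term $p=k$ of the $k$-th moment of $\ln Z(E)$ is*
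$$(-1)^{k(k-1)/2}\,k!\prod_{j=1}^k\Gamma(j)^2\ \frac{e^{kN\Phi(E)}}{[N(4-E^2)^{3/2}]^{k^2}}\ \big[1+O(1/N)\big].$$

*(b) For fixed non-integer $n$ and a fixed integer $p\ge0$ with $\mathrm{Re}\,n<2p+1$,*
$$\Big|\,\overline{Z(E)^n}-\sum_{j<p}Z_j\,\Big|\asymp N^{p(\mathrm{Re}\,n-p)}\,|Z_0| .$$
*If also $\mathrm{Re}\,n>2p-1$, then $\overline{Z(E)^n}=Z_p\,[1+o(1)]$ and $\sum_{j\ne p}|Z_j|=o(|Z_p|)$.*

*Proof.* Part (a) follows from (9) and $1/\Gamma(n-j+1)=(-1)^{j-1}\Gamma(j)\,n+O(n^2)$.

For (b), no $F_n^j$ vanishes, so $|Z_j/Z_0|\asymp N^{j(\mathrm{Re}\,n-j)}$ for each fixed $j$. From $j$ to $j+1$ the exponent changes by $\mathrm{Re}\,n-2j-1$. It decreases strictly from $j=p$ onwards, and under the second condition it increases strictly up to $j=p$. By (10), the terms beyond a large fixed $j$ are negligible. ∎

In particular, every saddle point dominates the partition function in some strip of the $n$ plane. No finite set of them suffices for all $n$, and the two kept in [2] miss the leading term for non-integer $n$ with $\mathrm{Re}\,n>3$.

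Nor does the sum terminate at finite $N$. For $E=0$ and an integer $n\ge p$, the sector $p$ is a non-zero multiple of the integral of $\Delta(\lambda)^2\prod_j\lambda_j^Ne^{-N\lambda_j^2/2}$ over a region where this function has a constant sign. So no $Z_p$ vanishes identically. At negative integers $n$, on the other hand, Theorem 1(c) leaves only $p=0$. This agrees with the single accessible saddle point of bosonic replicas [3].

The second limit concerns the function (2). Carlson's theorem makes a continuation unique when the constant $\theta$ below is smaller than $\pi$.

**Theorem 4.** *Fix a complex $x\ne0$. Let $\tilde g$ be holomorphic for $\mathrm{Re}\,n\ge0$, equal to $g(x,n)$ at $n=0,1,2,\dots$, and such that*
$$|\tilde g(n)|\le C\,e^{A\,\mathrm{Re}\,n+\theta|\mathrm{Im}\,n|}\tag{18}$$
*for some constants $C$, $A$ and $\theta$. Then $\theta\ge\pi$. For $\theta=\pi$ such functions exist, and their replica limit $\tilde g'(0)$ takes every complex value.*

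The proof is in appendix C. Thus the integer values of (2) and a bound of the form (18) can never justify the replica limit. Our construction does not rely on such a uniqueness argument, because (5) is proved directly for complex $n$. The divergence in [2] arises when the leading term of (9), valid for each fixed $p$, is inserted into (5) for all $p$ at once.

## VI. CONCLUSION AND PERSPECTIVES

For the GUE, the sum over replica symmetry breaking saddle points has an exact and convergent form at finite $N$. The volume factors (1) divide its terms exactly, which is why only $p=0,1$ survive in the correlation functions. The Gaussian approximation to the terms cannot be summed at non-integer $n$, and its generating function cannot be continued in Carlson's class.

Several questions remain. The integer data determine our continuation to all orders in $1/N$, but we do not claim that it is unique beyond all orders. Borel summability of (9) would give such a characterization. We have not treated the band edges, nor merging energies away from the replica limit. It would also be useful to know how fast $p$ may grow with $N$ in (9), and whether a similar construction exists for the orthogonal and symplectic ensembles.

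## APPENDIX A

We first recall the algebra of integrable operators [12] in the form which we need. Double brackets denote the value on the left of a contour minus the value on its right.

Suppose $\tau\ne0$, and set $\tilde{\mathbf u}=(1+Km)^{-1}\mathbf u$ and $\tilde K=(1+Km)^{-1}K$. The commutator with multiplication by $\zeta$ obeys $[\zeta,\tilde K]=(1+Km)^{-1}[\zeta,K](1+mK)^{-1}$. Since $K$ is symmetric and Fredholm determinants are multiplicative,
$$\tilde K(\zeta,\zeta')=\frac{\tilde{\mathbf u}(\zeta)\wedge\tilde{\mathbf u}(\zeta')}{2\pi i(\zeta'-\zeta)},\qquad
\det\big(1+K(m+\delta m)\big)=\tau\,\det(1+\tilde K\,\delta m).\tag{A1}$$

Define a matrix $X$ by its action on a constant column $\mathbf v$:
$$X(\zeta)\mathbf v=\mathbf v-\int_\Sigma\frac{\mathbf v\wedge\mathbf u(\zeta')}{2\pi i(\zeta'-\zeta)}\,\tilde{\mathbf u}(\zeta')\,m(\zeta')\,d\zeta' .$$
On $\Sigma$ one has $X\mathbf u=\tilde{\mathbf u}$ and $[\![X]\!]\mathbf v=-(\mathbf v\wedge\mathbf u)\,m\,\tilde{\mathbf u}$. The density is analytic with Gaussian decay, so $X=I+O(1/\zeta)$ uniformly.

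Put $Y=XY_0=(\mathbf y_1,\mathbf y_2)$. Then $Y\zeta^{-N\sigma_3}=I+O(1/\zeta)$, and the only jumps of $Y$ are
$$[\![\mathbf y_2]\!]=w\phi\,\mathbf y_1\ \text{ on }\gamma,\qquad [\![\mathbf y_1]\!]=-m\,\mathbf y_2\ \text{ on the loops}.\tag{A2}$$
Liouville's theorem gives $\det Y=1$. The column $\tilde{\mathbf u}$ is $\mathbf y_1$ on $\gamma$ and $\mathbf y_2$ on the loops.

At $\mathbf n=0$ the weight $m$ vanishes on $\gamma$ and is holomorphic inside the loops. Hence $\tau=1$ and $\tilde{\mathbf u}=\mathbf u$. In this case $Y=Y_0$ outside the loops, and
$$Y=(\mathbf f^{s_a}+x_a\mathbf f^{-s_a},\ -s_aw\,\mathbf f^{-s_a})\quad\text{in }B_a(3\rho).\tag{A3}$$

*Proof of Theorem 1(b).* By continuity we may take $\phi=\prod_j(z_j-\zeta)$ with distinct $z_j$, of which $n_a$ lie near $E_a$, and assume that (4) is non-zero. Write $s_j$ and $x_j$ for the values belonging to the group of $z_j$. Form $Y$ and $\tilde K$ at $\mathbf x=\mathbf 1=(1,\dots,1)$. Then $\mathbf y_1$ has no jumps, so it is a polynomial of degree at most $N$. The polynomial
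$$Q_k(\zeta)=\frac{\phi(\zeta)}{\phi'(z_k)(\zeta-z_k)}\ \mathbf y_1(\zeta)\wedge\mathbf y_2(z_k)$$
has degree less than $N+n$ and satisfies $Q_k(z_j)=\delta_{jk}$.

The function $\mathbf y_2(\zeta)\wedge\mathbf y_2(z_k)/[\phi'(z_k)(z_k-\zeta)]$ is holomorphic off $\gamma$, has the jump $-wQ_k$, and is $O(\zeta^{-N-1})$. It is therefore minus the Cauchy transform of $wQ_k$. Its decay shows that $Q_k$ is orthogonal to all polynomials of degree less than $N$. So the $Q_k$ form a basis of the span of $P_N,\dots,P_{N+n-1}$.

Let $Q_k^\pm$ be obtained from $Q_k$ by replacing each $P_l$ with $f_l^\pm$. We have shown that
$$2\pi i\,\tilde K(z_j,z_k)/\phi'(z_k)=s_j\,w(z_j)\,Q_k^{-s_j}(z_j).$$
Apply (A1) with $\delta m=s_a(x_a-1)/(w\phi)$ on the loops, and evaluate the integrals by residues. The result is
$$\frac{\tau(\mathbf x)}{\tau(\mathbf 1)}=\det\big[\delta_{jk}+(x_j-1)Q_k^{-s_j}(z_j)\big]
=\frac{\det\big[f^{s_j}_{N+l-1}(z_j)+x_jf^{-s_j}_{N+l-1}(z_j)\big]}{\det[P_{N+l-1}(z_j)]}.$$
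Hence $\tau(\mathbf x)$ is the integral (4) with a factor $x_j$ for each $\lambda_j$ of sign $-s_j$. Comparing coefficients proves the claim. ∎

We finally derive the differential identities. Let
$$\Omega=(Y^{-1}Y')_{11}=\mathbf y_1'\wedge\mathbf y_2=-\mathbf y_1\wedge\mathbf y_2',$$
where the prime is $\partial_\zeta$. By (A2), $[\![\Omega]\!]$ equals $-2\pi i\,w\phi\,\tilde K(\zeta,\zeta)$ on $\gamma$ and $2\pi i\,m\,\tilde K(\zeta,\zeta)$ on the loops. An infinitesimal change of $\phi$ changes $m$ by $w\phi\,\delta\ln\phi$ and by $-m\,\delta\ln\phi$, respectively. Thus (A1) gives
$$\delta\ln\tau=-\frac1{2\pi i}\int_\Sigma[\![\Omega]\!]\ \delta\ln\phi\ d\zeta .\tag{A4}$$
Since $\Omega$ vanishes at infinity, it follows that $\partial_{E_a}\ln\tau=n_a\Omega(E_a)$.

Let $\Pi=Y\,\mathrm{diag}(1,0)\,Y^{-1}$. The jump matrices of $Y\,\mathrm{diag}(\phi,1)$ on $\Sigma$ do not involve $\phi$. Hence $(\partial_{E_c}Y)Y^{-1}+n_c\Pi(\zeta)/(E_c-\zeta)$ has no jumps. It vanishes at infinity, so it equals $n_c\Pi(E_c)/(E_c-\zeta)$. Using $\mathrm{tr}\,\Pi\Pi'=0$, we obtain
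$$\partial_{E_c}\Omega(\zeta)=\mathrm{tr}\Big\{\Pi\,\big[(\partial_{E_c}Y)Y^{-1}\big]'\Big\}=n_c\,\frac{\mathrm{tr}\,\Pi(\zeta)\Pi(E_c)-1}{(\zeta-E_c)^2}.$$
The last two identities, together with (A3) and $\Pi\mathbf v=(\mathbf v\wedge\mathbf y_2)\,\mathbf y_1$, give (17).

## APPENDIX B

We prove the Lemma of section III by comparing $Y$ with its value at $\mathbf n=0$. Throughout, $\mathbf x=0$, so that $\tau=Z_{\mathbf 0}$. We assume at first that $Z_{\mathbf 0}\ne0$. Put
$$T=\Big(\frac{e^{N/2}}{D(\infty)}\Big)^{\sigma_3}Y\,\Big(D\,e^{-N[G(b)+1/2]}\Big)^{\sigma_3},\qquad
M=\frac1{\sqrt{1-b^2}}\begin{pmatrix}1&ib\\-ib&1\end{pmatrix}.$$
Both tend to $I$ at infinity. Let $T_*$ be $T$ at $\mathbf n=0$. Let $U$ be the disc $|\zeta|<3$ with the closures of the strips $B_a(2\rho)$ removed. It contains $\gamma_0$, and $\ln\phi$ is holomorphic in it.

We use the Plancherel–Rotach expansion in its matrix form ([14], section 7; for the form of the coefficients see also [15], section 8). For the branch $|b|\le1$ it reads
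$$e^{N\sigma_3/2}\,Y_0\,e^{-N[G(b)+1/2]\sigma_3}\sim\Big(I+\sum_{k\ge1}V_k(\zeta)N^{-k}\Big)M,\tag{B1}$$
uniformly on compact sets away from $[-2,2]$, with the jump of $Y_0$ placed on the real axis. The $V_k$ are rational, with poles only at $\pm2$. Near a compact subinterval of $(-2,2)$, the same expansion holds with $Y_0$ replaced by $(\mathbf f^+,-w\mathbf f^-)$ below the axis and by $(\mathbf f^-,w\mathbf f^+)$ above it.

These two matrices contain the same functions, so each expansion continues across the interval together with $b$. Further along a strip, the difference between $\mathbf f^{s_a}$ and $\mathbf P$ is exponentially small on the scale of (B1), by (13). In view of (A3), $T_*$ therefore has the expansion (B1) uniformly near the whole of $\partial U$.

By (11) and continuity, the two boundary values of $\ln\chi$ on $\gamma_0$ are opposite. Hence $\ell=\ln\chi/[2(1/b-b)]$ is holomorphic in $U$. It is also linear in $\mathbf n$. The matrix
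$$\mathcal E=M\chi^{\sigma_3/2}M^{-1}=\exp\left[\ell\begin{pmatrix}\zeta&-2i\\-2i&-\zeta\end{pmatrix}\right]$$
is thus holomorphic in $U$. The square of the matrix multiplying $\ell$ is $(\zeta^2-4)I$. Consequently the Taylor coefficients of $\mathcal E^{\pm1}$ at $\pm2$ are polynomials in $\mathbf n$.

Define
$$R=TM^{-1}\ \text{ outside }U,\qquad R=T\chi^{-\sigma_3/2}\,T_*^{-1}\mathcal E\ \text{ in }U .$$
The jump matrices of $Y\phi^{\sigma_3/2}$ do not depend on $\phi$, so $R$ is holomorphic in $U$. On $\partial U$,
$$R_{\rm out}^{-1}R_{\rm in}=\mathcal E^{-1}MT_*^{-1}\mathcal E\sim I+\sum_{k\ge1}W_kN^{-k},$$
where the $W_k$ are meromorphic in $U$, with poles only at $\pm2$. On the part of $\Sigma$ outside $U$, the off-diagonal entries of the jump matrices of $T$ are $\chi^{-1}e^{-N\Phi}$ on $\gamma$ and $s_a\chi e^{N\Phi}$ on $\mathcal C_a$. Both are $O(e^{-cN|\zeta|^2})$, by $\Phi'=1/b-b$ and (13).

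The small-norm theorem for Riemann–Hilbert problems [14] now applies. It gives $R\sim I+\sum_kR_kN^{-k}$, uniformly off the contours. The same holds for $R'$, since the jumps are analytic and the contours may be displaced. The coefficients obey
$$R_{k,\rm in}-R_{k,\rm out}=\sum_{j=1}^kR_{k-j,\rm out}W_j ,\qquad R_0=I .$$
Thus $R_{k,\rm out}$ is minus the sum of the principal parts of the right side at $\pm2$. By induction it is rational in $\zeta$ and polynomial in $\mathbf n$.

Since $dG(b)/d\zeta=b$ and $(M^{-1}M')_{11}=0$, outside $U$ we have
$$\Omega=Nb-D'/D+(M^{-1}R^{-1}R'M)_{11}.$$
In (A4), the part of $\Sigma$ outside $U$ gives an exponentially small contribution. The part inside $U$ becomes an integral over $\partial U$:
$$\partial_{n_a}\ln Z_{\mathbf 0}=\frac1{2\pi i}\oint_{\partial U}\Omega(\zeta)\ln(E_a-\zeta)\,d\zeta+O(e^{-cN}).$$
The term $Nb$ gives $N$ times the logarithmic potential of the semicircle, which is $NG(b_a)$. After an integration by parts, the term $-D'/D$ gives $-\ln[D(E_a)/D(\infty)]$. Hence
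$$\partial_{n_a}\ln Z_{\mathbf 0}=NG(b_a)-\sum_cn_c\ln(1-b_ab_c)+O(1/N),\tag{B2}$$
and the remainder has a full expansion with coefficients polynomial in $\mathbf n$.

The constants in these estimates depend only on the contours and on a bound for $\mathbf n$. Along any complex line through $\mathbf n=0$, the function $Z_{\mathbf 0}$ is entire and equals $1$ at the origin. By (B2), within the given bound its logarithmic derivative is bounded away from its zeros. It therefore has no zeros there, which removes our initial assumption. Integrating (B2) from $\mathbf n=0$ proves (9) for $\mathbf p=0$.

It remains to apply (A1) with $\delta m=s_ax_a/(w\phi)$ on the loops. The column $\mathbf y_2$ is holomorphic off $\gamma$, so the loops may be shrunk into the strips $B_a(2\rho)$. There, up to a constant matrix of determinant one,
$$\mathbf y_2=D\,e^{-N[G(b)+1/2]}\,R\,\mathbf m ,$$
where $\mathbf m$ is the second column of $M$. The scalar factors combine with $\delta m$, because
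$$D^2e^{-N[2G(b)+1]}/(w\phi)=\chi\,e^{N\Phi}.$$
The coefficient of $\mathbf x^{\mathbf p}$ is therefore (12), with
$$L(\mu,\mu')=\frac{(R\mathbf m)(\mu)\wedge(R\mathbf m)(\mu')}{2\pi i(\mu'-\mu)} .$$
The expansions of $R$ and $R'$ give that of $L$. Setting $R=I$ and using $\mu'-\mu=(\beta-\beta')(1-\beta\beta')/(\beta\beta')$ gives $L_0$. ∎

## APPENDIX C

We prove Theorem 4. For integers $0\le p\le n$ one has $F_n^p=F_n^{n-p}$. The ratio $F_n^{p+1}/F_n^p=\Gamma(p+1)/\Gamma(n-p)$ shows that $F_n^p$ does not increase for $p\le n/2$. For $n\ge4$, write
$$g(x,n)=1+x^n+\frac{x+x^{n-1}}{(n-1)!}+h_n,\qquad h_n=\sum_{p=2}^{n-2}F_n^px^p .$$
Then $|h_n|\le n\max(1,|x|)^n/[(n-1)!\,(n-2)!]$. The function $h(y)=\sum_{n\ge4}h_n(-y)^n$ is thus entire and $O(e^{C\sqrt{|y|}})$. Up to a polynomial of degree three,
$$\sum_{n\ge4}g(x,n)(-y)^n=\frac1{1+y}+\frac1{1+xy}-xy\,e^{-y}-y\,e^{-xy}+h(y).\tag{C1}$$

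Suppose that (18) holds with $\theta<\pi$. For small $y>0$, moving the contour to the right shows that the left side of (C1) equals
$$-\frac1{2i}\int_{7/2-i\infty}^{7/2+i\infty}\frac{\tilde g(n)\,y^n}{\sin\pi n}\,dn .$$
For small $\delta>0$ this integral is holomorphic and $O(|y|^{7/2})$ in the sector $|\arg y|\le\delta$. So the right side of (C1) is $O(|y|^4)$ at infinity in that sector. There are two cases.

(i) If $\mathrm{Re}\,x\le0$, the sector contains a ray on which $\mathrm{Re}(xy)<0$. On this ray $ye^{-xy}$ grows exponentially, while all other terms are $O(e^{C\sqrt{|y|}})$. This is a contradiction.

(ii) If $\mathrm{Re}\,x>0$, both exponentials decay in the sector once $\delta$ is small enough. Hence $h=O(|y|^4)$ there. The complementary sector has opening less than $2\pi$, and $h$ has order at most $1/2$. The Phragmén–Lindelöf principle, applied to $h(y)/(y-1)^4$, shows that $h$ is a polynomial. So $h_n=0$ for all large $n$.

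This condition is invariant under $x\to1/x$, so we may assume $|x|\le1$. Dividing it by $F_n^2$ gives
$$|x^2+x^{n-2}|\le nF_n^3/F_n^2=2n/(n-3)!\ \longrightarrow\ 0 .$$
Thus $x^{n-4}\to-1$. The ratio of consecutive terms forces $x=1$, which is again a contradiction. This proves $\theta\ge\pi$.

Finally, for $A$ large enough and any complex $\kappa$, the entire function
$$\tilde g(n)=e^{An}\sum_{k\ge0}g(x,k)\,e^{-Ak}\,\frac{\sin\pi(n-k)}{\pi(n-k)}+\kappa\sin\pi n$$
interpolates $g(x,n)$ and satisfies (18) with $\theta=\pi$. Varying $\kappa$ gives $\tilde g'(0)$ every value. ∎
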